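# A Short Proof of the Loop Formula Theorems for Description Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Description logic programs (dl-programs) let the rules of a logic program query an ontology. Wang, You, Yuan and Shen showed that the weak and the strong answer sets of a finite ground dl-program are the models of its completion that satisfy the corresponding loop formulas. In this paper, we give one short, self-contained proof of both theorems, with no restriction on the dl-atoms. Following an idea known for ordinary logic programs, we consider a minimal nonempty unfounded subset of a model of the completion. A single reachability argument shows that this set is a loop. The proof needs no iteration of the consequence operator, no strongly connected components, and no separate case for singletons.

## 1 Introduction

Answer set programming (ASP) is closely tied to classical logic. By the theorem of Lin and Zhao (2004), the answer sets of a finite normal program are the models of its completion (Clark 1978) that satisfy its loop formulas. This makes it possible to compute answer sets with a SAT solver.

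Dl-programs (Eiter et al. 2008) combine ASP with description logics for use in the Semantic Web. Their rule bodies may contain *dl-atoms*, which pass information to an ontology and then query it. They come with two semantics, given by *weak* and *strong* answer sets. Wang et al. (2010, Theorems 1 and 2) extended the Lin–Zhao theorem to both, for finite ground programs. Their proofs treat the two semantics separately. Together they use four descents through the stages of a least fixpoint and two analyses of a terminating loop in an auxiliary program.

In this paper, we prove the same two theorems by one argument. Suppose a model $I$ of the completion is not an answer set. Then it has a nonempty subset $L$ that is *unfounded*: no atom of $L$ follows from $I\setminus L$ in one step. Take $L$ minimal and pick $u\in L$. The atoms reachable from $u$ inside $L$, in one or more steps, again form a nonempty unfounded set, so they are all of $L$. Thus $L$ is a loop, and its loop formula is false.

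The use of minimal unfounded sets comes from the work of Anger et al. (2006) and Gebser et al. (2011) on programs without dl-atoms. Our contribution is a more direct argument that such a set is a loop. It never inspects a rule, so it applies to dl-programs under both semantics. No earlier result is used in the proofs.

Section 2 reviews dl-programs. Section 3 defines completion and loop formulas and states the results. Section 4 compares the proof with earlier ones, and Section 5 concludes. Complete proofs are in the Appendix.

## 2 Preliminaries

The definitions below are those of Eiter et al. (2008), in the ground form used by Wang et al. (2010).

### 2.1 Description logics

A description logic knowledge base $O$ is a set of axioms and assertions about concepts, roles and individuals (Baader et al. 2007). We write $O\models F$ when $O$ entails $F$. The choice of logic plays no part in our proofs.

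### 2.2 Description logic programs

Fix a finite set $\mathcal C$ of constants, which are individuals, and a finite set of predicate symbols, distinct from the concepts and roles. *Atoms* are ground atoms over these symbols. A *dl-atom* has the form
$$DL[\lambda;Q](\vec t),\qquad \lambda=S_1\,op_1\,p_1,\ \ldots,\ S_m\,op_m\,p_m\quad(m\ge 0).$$
Here $S_i$ is a concept, a role, equality or inequality, $op_i\in\{\oplus,\odot,\ominus\}$, and $p_i$ is a predicate symbol of matching arity, called an *input predicate*. The expression $Q(\vec t)$ is a ground query to the knowledge base.

A *rule* has the form
$$h\leftarrow \mathit{Pos},\ \mathit{not}\ \mathit{Neg}, \tag{1}$$
where $h$ is an atom and $\mathit{Pos}$, $\mathit{Neg}$ are finite sets of atoms and dl-atoms. A *dl-program* $\mathcal K=(O,P)$ pairs a knowledge base $O$ with a finite set $P$ of rules. The finite set of atoms built from the predicates and constants occurring in $P$ is denoted by $\mathit{HB}_P$, and its subsets are the *interpretations*.

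For an atom $A$, we write $I\models_O A$ if $A\in I$. For a dl-atom, $I\models_O DL[\lambda;Q](\vec t)$ means $O\cup A_1(I)\cup\dots\cup A_m(I)\models Q(\vec t)$, where
$$A_i(I)=\begin{cases}\{S_i(\vec e)\mid p_i(\vec e)\in I\}&\text{if } op_i=\oplus,\\ \{\neg S_i(\vec e)\mid p_i(\vec e)\in I\}&\text{if } op_i=\odot,\\ \{\neg S_i(\vec e)\mid p_i(\vec e)\notin I\}&\text{if } op_i=\ominus,\end{cases}$$
and $\vec e$ ranges over tuples from $\mathcal C$. In particular, the truth of a dl-atom is determined by the extensions of its input predicates.

The relation $\models_O$ extends to Boolean combinations of atoms and dl-atoms in the usual way. An interpretation is a *model* of a set of rules if it contains the head of each rule whose body it satisfies, with $\mathit{not}$ read as $\neg$.

A dl-atom $A$ is *monotonic* if $X\models_O A$ implies $Y\models_O A$ whenever $X\subseteq Y\subseteq \mathit{HB}_P$. The set of monotonic dl-atoms occurring in $P$ is denoted by $DL_P^+$.

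### 2.3 Strong and weak answer sets

The two semantics differ only in which dl-atoms are kept in the transformed program, so we make this a parameter $D\subseteq DL_P^+$. For a rule (1), let $\mathit{Pos}^D$ consist of the members of $\mathit{Pos}$ that are atoms or belong to $D$. The rule *survives* under an interpretation $I$ if $I$ satisfies every member of $\mathit{Pos}\setminus \mathit{Pos}^D$ and no member of $\mathit{Neg}$. The *transform* $P^{D,I}$ consists of the rules
$$h\leftarrow \mathit{Pos}^D$$
for all surviving rules (1). Its interpretations are still the subsets of $\mathit{HB}_P$.

We call $I$ a *$D$-answer set* of $\mathcal K$ if $I$ is the least model of $P^{D,I}$. The *weak* answer sets are the case $D=\emptyset$, and the *strong* answer sets are the case $D=DL_P^+$.

## 3 Completion and Loop Formulas

Throughout this section, $\mathcal K=(O,P)$ is a dl-program and $D\subseteq DL_P^+$. For $D=\emptyset$ and $D=DL_P^+$, the loops and loop formulas below are exactly the weak and the strong ones of Wang et al. (2010).

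### 3.1 Completion

The *completion* $\mathit{COMP}(\mathcal K)$ contains, for every $h\in \mathit{HB}_P$, the formula
$$h\leftrightarrow\bigvee\Big(\bigwedge_{A\in \mathit{Pos}}A\wedge\bigwedge_{B\in \mathit{Neg}}\neg B\Big),$$
where the disjunction runs over the rules (1) of $P$ with head $h$. An empty disjunction is false.

### 3.2 Loops and unfounded sets

The *dependency graph* $G^D$ has vertex set $\mathit{HB}_P$. It has an edge from $h$ to $v$, and we call $v$ a *successor* of $h$, if $P$ has a rule (1) with head $h$ such that

- $v\in \mathit{Pos}$, or
- the predicate of $v$ is an input predicate of a dl-atom in $\mathit{Pos}\cap D$.

A nonempty set $L\subseteq \mathit{HB}_P$ is a *$D$-loop* if it is the vertex set of a cycle in $G^D$. As in the Lin–Zhao theorem, a cycle has positive length and may repeat vertices and edges.

Given an interpretation $I$, let $T$ be the one-step consequence operator of $P^{D,I}$. That is, for $X\subseteq \mathit{HB}_P$,
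$$T(X)=\{h\mid (h\leftarrow \mathit{Pos}^D)\in P^{D,I}\text{ and }X\models_O A\text{ for all }A\in \mathit{Pos}^D\}.$$
A set $L\subseteq \mathit{HB}_P$ is *unfounded* (relative to $D$ and $I$) if
$$L\cap T(I\setminus L)=\emptyset .$$

**Proposition 1.** *Let $\mathcal K=(O,P)$ be a dl-program, $D\subseteq DL_P^+$, and $I$ an interpretation with $I\models_O \mathit{COMP}(\mathcal K)$. Then every minimal nonempty unfounded subset of $I$ is a $D$-loop.*

### 3.3 Weak and strong loop formulas

For each predicate $p$ and each nonempty $L\subseteq \mathit{HB}_P$, introduce a new predicate $p_L$ of the same arity. It is defined by the instantiation on $\mathcal C$ of
$$\forall\vec X\,\Big[p_L(\vec X)\leftrightarrow\Big(p(\vec X)\wedge\bigwedge_{p(\vec c)\in L}\vec X\ne\vec c\Big)\Big], \tag{2}$$
in which distinct constants count as unequal. An interpretation $I$ has exactly one extension $I'$ to the new predicates that satisfies all formulas (2). It is given by
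$$p_L(\vec c)\in I'\quad\text{iff}\quad p(\vec c)\in I\setminus L. \tag{3}$$

Let $A=DL[\lambda;Q](\vec t)$, and let $\lambda_L$ result from $\lambda$ by writing $p_L$ for each input predicate $p$ that occurs in $L$. The *irrelevant formula* $\mathit{IF}(A,L)$ is the conjunction of $DL[\lambda_L;Q](\vec t)$ with the formulas (2) for these predicates. Put $\gamma(A,L)=\mathit{IF}(A,L)$ if $A\in D$, and $\gamma(A,L)=A$ for all other dl-atoms and for atoms.

The *loop formula* $\mathit{LF}^D(L)$ of a $D$-loop $L$ is
$$\bigvee L\ \supset\ \bigvee\Big(\bigwedge_{A\in \mathit{Pos}}\gamma(A,L)\wedge\bigwedge_{B\in \mathit{Neg}}\neg B\Big),$$
where the disjunction on the right runs over the rules (1) of $P$ with $h\in L$ and $\mathit{Pos}\cap L=\emptyset$. Let $\mathit{LF}^D(\mathcal K)$ be the set of all these formulas. We write it as $\mathit{wLF}(\mathcal K)$ when $D=\emptyset$ and as $\mathit{sLF}(\mathcal K)$ when $D=DL_P^+$.

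**Theorem 1.** *Let $\mathcal K=(O,P)$ be a (finite, ground) dl-program, $D\subseteq DL_P^+$, and $I\subseteq \mathit{HB}_P$. Then $I$ is a $D$-answer set of $\mathcal K$ if and only if $I'\models_O \mathit{COMP}(\mathcal K)\cup \mathit{LF}^D(\mathcal K)$. In particular:*

1. *$I$ is a weak answer set of $\mathcal K$ if and only if $I\models_O \mathit{COMP}(\mathcal K)\cup \mathit{wLF}(\mathcal K)$;*
2. *$I$ is a strong answer set of $\mathcal K$ if and only if $I'\models_O \mathit{COMP}(\mathcal K)\cup \mathit{sLF}(\mathcal K)$.*

Parts 1 and 2 are Theorems 1 and 2 of Wang et al. (2010). Nonmonotonic dl-atoms are allowed, and so are monotonic dl-atoms that mention $\ominus$.

**Example 1.** Let $O=\emptyset$ and let $P$ consist of
$$p(a)\leftarrow DL[c\oplus q;c](a),\qquad q(a)\leftarrow p(a),\qquad s(a)\leftarrow p(a).$$
The interpretation $I=\{p(a),q(a),s(a)\}$ satisfies the completion. There are no weak loops, so $I$ is a weak answer set.

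Now take $D=DL_P^+$. Since $T(\emptyset)=\emptyset$, the set $I$ is itself unfounded, although it is not a loop. The atoms reachable from $s(a)$ in one or more steps form the smaller unfounded set $L=\{p(a),q(a)\}$. This set is a loop, and its loop formula is equivalent to
$$p(a)\vee q(a)\ \supset\ DL[c\oplus q_L;c](a)\wedge\neg q_L(a).$$
The formula is false in $I'$, so $I$ is not a strong answer set.

## 4 Related Work

The earlier proofs of loop formula theorems known to us follow three routes.

The first starts from the difference between a model of the completion and the least model of the reduct. It shows that the dependency graph on this difference has a terminating loop, and then that the formula of this loop is violated. This is the method of Lin and Zhao (2004). Liu and Truszczyński (2006) use it for monotone constraints, and Wang et al. (2010) use it for dl-programs (see also the journal version, Wang et al. 2012).

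The second starts from the characterization of answer sets by unfounded sets (Van Gelder et al. 1991; Saccà and Zaniolo 1990; Leone et al. 1997), as in Lee (2005) and Ferraris et al. (2006). One finds, inside an arbitrary set, a strongly connected component with no edge to the rest of that set. A further lemma transfers external support from the component to the whole set. We take from this line of work the reading of a loop formula as a statement about the reduct at $I\setminus L$. For a single dl-atom, the corresponding observation is Lemma 1 of Wang et al. (2010), which is reproved within our Lemma 1(c). Eiter et al. (2014) develop unfounded sets for programs with external atoms, under the FLP semantics.

The third, and the closest to ours, refines loops to *elementary loops* (Gebser and Schaub 2005). Anger et al. (2006) and Gebser et al. (2011, Theorem 2) relate these to minimal unfounded sets, and for normal programs Proposition 1 follows from their results. To reach the Lin–Zhao theorem along the lines of Gebser et al., one combines four ingredients:

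- the unfounded set characterization of answer sets;
- a description of loops by cuts;
- a transfer of external support from subsets that are not "outbound";
- a separate treatment, by the completion, of singletons without a self-edge, which count as loops there.

That development gives finer information than ours and covers disjunctive rules, but it does not treat dl-atoms.

In our proof, the first ingredient shrinks to two inclusions inside the proof of Theorem 1. The other three are replaced by one statement about one reachable set, formula (4) below. It yields both that the set is unfounded and that it is nonempty. Minimality then supplies paths of positive length between all atoms of $L$, whatever the size of $L$. Since the minimal set is itself the violated loop, no component has to be extracted from it.

## 5 Concluding Remarks

We have derived the weak and strong loop formula theorems for finite ground dl-programs from one argument about the consequence operator of the transform. The argument needs only that this operator is monotone, and that whether it produces an atom depends only on the successors of that atom. The syntax of dl-programs enters only in checking these facts and in reading off the meaning of the formulas. We have not treated the canonical answer sets of Wang et al. (2010), which are defined by loop formulas of a different kind.

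## Appendix: Proofs

Fix $\mathcal K$, $D$ and $I$. By the definition of $T$, a set $X$ is a model of $P^{D,I}$ iff $T(X)\subseteq X$. The operator $T$ is monotone, because the bodies in $P^{D,I}$ contain only atoms and monotonic dl-atoms. Note also that $I$ and $I'$ agree on all formulas without new predicates.

The following lemma translates the definitions into statements about $T$.

**Lemma 1.**

- (a) *$I\models_O \mathit{COMP}(\mathcal K)$ iff $T(I)=I$.*
- (b) *If interpretations $X$ and $Y$ contain the same successors of $h$, then $h\in T(X)$ iff $h\in T(Y)$.*
- (c) *For a $D$-loop $L$, the formula $\mathit{LF}^D(L)$ is false in $I'$ iff $L$ meets $I$ and is unfounded.*

*Proof.* (a) The body of a rule is true in $I$ iff the rule survives and $I$ satisfies $\mathit{Pos}^D$. So the right-hand side of the completion formula for $h$ is true in $I$ iff $h\in T(I)$.

(b) Consider a rule $h\leftarrow \mathit{Pos}^D$ of $P^{D,I}$. The atoms in its body are successors of $h$, and so are all atoms of $\mathit{HB}_P$ over the input predicates of its dl-atoms. Hence the body has the same truth value in $X$ and $Y$.

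(c) Let $A=DL[\lambda;Q](\vec t)$. Each input predicate $p$ of $A$ has the same extension in $I\setminus L$ as its counterpart in $\lambda_L$ has in $I'$. This follows from (3) if $p$ occurs in $L$, and is immediate otherwise. As $I'$ satisfies (2), we get $I'\models_O \mathit{IF}(A,L)$ iff $I\setminus L\models_O A$. Also, the atoms of $\mathit{Pos}$ avoid $L$ and are true in $I'$ iff they lie in $I\setminus L$.

Thus a rule (1) with $h\in L$ contributes a true disjunct to the consequent of $\mathit{LF}^D(L)$ iff $I\setminus L$ satisfies $\mathit{Pos}^D$ and the rule survives. So the consequent is true iff $L$ meets $T(I\setminus L)$. The antecedent is true iff $L$ meets $I$. ∎

**Proposition 1.** *If $I\models_O \mathit{COMP}(\mathcal K)$, then every minimal nonempty unfounded subset $L$ of $I$ is a $D$-loop.*

*Proof.* Let $u\in L$, and let $R\subseteq L$ be the set of atoms reachable from $u$ by a path of positive length inside $L$. An atom $h\in R\cup\{u\}$ has no successor in $L\setminus R$, which is where $I\setminus R$ and $I\setminus L$ differ. Since $h\notin T(I\setminus L)$, Lemma 1(b) gives
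$$h\notin T(I\setminus R)\qquad\text{for all }h\in R\cup\{u\}. \tag{4}$$
So $R$ is unfounded. It is also nonempty, for otherwise (4) would give $u\notin T(I)=I$. By minimality, $R=L$.

As $u$ was arbitrary, we can list $L$ as $u_1,\dots,u_k$ and join $u_1$ to $u_2$, and so on, and finally $u_k$ to $u_1$, by paths of positive length inside $L$. The result is a cycle with vertex set $L$. ∎

**Theorem 1.** *$I$ is a $D$-answer set of $\mathcal K$ if and only if $I'\models_O \mathit{COMP}(\mathcal K)\cup \mathit{LF}^D(\mathcal K)$.*

*Proof.* ($\Rightarrow$) Let $I$ be the least model of $P^{D,I}$. From $T(I)\subseteq I$ we get $T(T(I))\subseteq T(I)$. So $T(I)$ is a model too, whence $T(I)=I$, and the completion holds by Lemma 1(a).

If $L$ is unfounded, then $T(I\setminus L)\subseteq T(I)\setminus L=I\setminus L$. So $I\setminus L$ is a model, and since $I$ is least, $L$ does not meet $I$. By Lemma 1(c), every loop formula holds.

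($\Leftarrow$) By Lemma 1(a), $I$ is a model of $P^{D,I}$. Let $X$ be any model. Then $T(I\cap X)\subseteq T(X)\subseteq X$, so $I\setminus X$ is unfounded. If it were nonempty, the finite set $I$ would have a minimal nonempty unfounded subset. That subset would be a $D$-loop by Proposition 1, and its loop formula would be false in $I'$ by Lemma 1(c). Hence $I\subseteq X$, and $I$ is the least model.

Parts 1 and 2 are the cases $D=\emptyset$ and $D=DL_P^+$. In the first case no new predicate occurs, so $I'$ can be replaced by $I$. ∎
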